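# Screening Sets: Score-Based Learning of Bayesian Network Structure from O(log n) Samples, where the PC Algorithm Needs Ω(n)

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that score-based structure learning needs no lower bound on the strength of dependences. Take any Bayesian network on $n$ discrete variables with bounded in-degree and positive tables, and perturb one parameter per edge at random. Hubs, short cycles and long-range correlations are all allowed. We show that every maximizer of an extended BIC score, or of the SparsityBoost score, makes at most $\delta n$ errors in edges and v-structures, in expectation, once the sample size reaches $\mathrm{poly}(1/\delta)\log n$. The dependence on $n$ is optimal. On a simple family of such networks, the SGS, PC and MMHC algorithms miss a constant fraction of the edges even with $n$ samples, whichever valid independence test they use. The two approaches to structure learning are thus exponentially separated on typical distributions. The proof shows that a high-scoring network must take almost all of its effective parent sets from lists whose length does not depend on $n$. Using these lists as separating sets gives a polynomial-time algorithm with the same guarantee.

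## 1 Introduction

We consider how much data is needed to learn the structure of a large Bayesian network whose parameters are typical. In applications such as gene regulation, the number of variables $n$ far exceeds the number of observations $N$, and one hopes to get most of the network right.

There are two standard approaches. Constraint-based methods delete an edge when some conditioning set makes its ends look independent. Score-based methods maximize a penalized likelihood. The usual finite-sample guarantees for both assume a margin, such as strong faithfulness, which keeps every relevant dependence away from zero. Uhler *et al.* (2013) showed, for Gaussian models, that randomly chosen parameters are very likely to violate this assumption.

The difficulty appears clearly in the work of Brenner & Sontag (2013). Their SparsityBoost score has a parameter $\eta$. They prove that it excludes false edges with about $n^2/\epsilon^2$ samples, provided that $\eta$ is below the minimal edge strength $\epsilon$. In their experiments on random tables, $\epsilon$ was as small as $0.000028$, and yet $\eta=0.01$ worked very well. A natural guess is that almost all edges are strong, and that the weak ones account for the errors. We prove a version of the second statement. The first is false: in some networks with random tables, a constant fraction of the edges have strength $O(1/n)$.

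Scores nevertheless succeed. For every DAG of bounded in-degree with randomly perturbed tables, the number of errors per node is at most a fixed power of $\eta$, as soon as $N\gtrsim\log(nN)/\eta$. An edge may be weak because one of the roughly $n^d$ conditioning sets happens to cancel it. A constraint-based method searches for such a set and finds it. A score can exploit the set only by making it a parent set, and we show that very few sets can play that role.

The contributions of this paper are this guarantee, an $\Omega(n)$ lower bound for the standard constraint-based methods on networks that it covers, and a polynomial-time algorithm which avoids the lower bound. We also show that score maximization recovers the exact equivalence class from $O(\log n)$ samples when a fixed margin does hold.

## 2 Background

Let $V$ be a set of $n\ge2$ variables with values in $\{0,\dots,q-1\}$. Let $\mathcal G^d$ be the family of DAGs on $V$ with in-degree at most $d$, where $d\ge1$. We observe $N\ge2$ independent samples $\omega_N$ from a distribution $P$ which factorizes over $G\in\mathcal G^d$, with tables $\theta_v(x_v\mid x_{\mathrm{Pa}(v)})$. We write $H$ and $I$ for entropy and conditional mutual information under $P$, and allow their arguments to overlap. Hats denote empirical quantities. Logarithms are natural, and $L:=\log(nN)$.

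A table is *$\gamma$-positive* if all its entries are at least $\gamma$. Generating the variables in topological order shows that, for $U\subseteq V$,

$$P(x_U)\ \ge\ \prod_{v\in U}\min\{\theta_v(x_v\mid z): z\text{ agrees with }x_U\}.\tag{1}$$

In particular $P(x_U)\ge\gamma^{|U|}$ if all tables are $\gamma$-positive.

For a competing DAG $G'\in\mathcal G^d$, we write $\mathrm{Pa}'(b)$ for the parents of $b$, and $\mathrm{pred}(b)$ for its predecessors in a fixed topological order of $G'$. Let $P_{G'}(x)=\prod_bP(x_b\mid x_{\mathrm{Pa}'(b)})$. The *divergence* of $G'$ is

$$D(G'):=\mathrm{KL}(P\|P_{G'})=\sum_bH(b\mid\mathrm{Pa}'(b))-H(V).$$

The chain rule gives $\sum_bH(b\mid\mathrm{pred}(b)\cup Z)=H(V)-H(Z)$ for every $Z\subseteq V$. Hence

$$\sum_bI\big(b;\mathrm{pred}(b)\cup Z\mid\mathrm{Pa}'(b)\big)=D(G')+H(Z)\le D(G')+|Z|\log q.\tag{2}$$

**Structural error.** An *unshielded triple* is a path $a-v-b$ whose ends are not adjacent. Its *centre* is $v$, and it is a *collider* (v-structure) if $a\to v\leftarrow b$. Let $M(G')$ and $F(G')$ be the numbers of missing and false edges of $\mathrm{Skel}(G')$ relative to $\mathrm{Skel}(G)$. Call a triple *wrong* if it is unshielded in both graphs and a collider in exactly one, and let $T(G')$ count the wrong triples. Set

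$$\mathrm{dist}(G'):=M(G')+F(G')+T(G').$$

This is zero exactly when $G'$ is Markov equivalent to $G$ (Verma & Pearl, 1990). A node is the centre of at most $d^2$ wrong triples, so $\mathrm{dist}(G')\le(2d+d^2)n$. The definition of dist also applies to a *marked skeleton*, that is, an undirected graph with some unshielded triples marked as colliders.

A *feature* is an edge or an unshielded triple of $G$. Let $\varphi$ be a feature with ends $a,b$. A set $S\subseteq V\setminus\{a,b\}$ with $|S|\le d$ is *open* for $\varphi$ in the following cases:

- $\varphi$ is an edge;
- $\varphi$ is a collider and its centre is in $S$;
- $\varphi$ is a non-collider and its centre is not in $S$.

The *strength* $\epsilon(\varphi)$ is the minimum of $I(a;b\mid S)$ over open $S$. For a set $\Phi$ of features, $\|\Phi\|$ denotes the number of edges in $\Phi$ plus the number of distinct centres of triples in $\Phi$.

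**Scores.** We consider scores of the form

$$\mathrm{Score}(G')=LL(\omega_N\mid G')-\psi\,|G'|-\sum_{e\in\mathrm{Skel}(G')}\pi(e),$$

where $LL(\omega_N\mid G')=-N\sum_b\hat H(b\mid\mathrm{Pa}'(b))$ and $|G'|$ is the number of parameters. A *score of level $\eta$* is either of the following.

*Penalized likelihood.* Here $\psi=\eta N$ and $\pi=0$. For $\eta$ of order $L/N$ this is a BIC score with an extended penalty, in the spirit of Chen & Chen (2008).

*SparsityBoost.* Here $q=2$ and $0\le\psi\le\eta N$. Let $p^\eta$ be the positively correlated distribution on $\{0,1\}^2$ with uniform marginals and mutual information $\eta$. Let $\beta(x)$ be the probability that $N$ draws from $p^\eta$ have empirical mutual information at most $x$. Then

$$\pi(\{a,b\})=\max_{S\subseteq V\setminus\{a,b\},\,|S|\le d}\ \min_s\ -\log\beta\big(\hat I(a;b\mid X_S=s)\big),$$

with the minimum over observed $s$. Up to an additive constant, this is the score of Brenner & Sontag with $\psi_2=1$ and the separating sets of their Theorem 1. For this score we assume that $4$ divides $N$.

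**Typical parameters.** We use smoothed analysis (Spielman & Teng, 2004). Given a table $f$ for $v$ and one weight $w_{uv}$ for each parent $u$, define the *tilted* table

$$f^w(y\mid z)\ \propto\ f(y\mid z)\exp\Big(\mathbf 1[y=1]\sum_{u\in\mathrm{Pa}(v)}w_{uv}\mathbf 1[z_u=1]\Big).$$

We call the sum in the exponent the *tilt* of row $z$.

**Definition 1** *A random network $(G,P)$, with $G$ fixed, is $(\gamma,\rho)$-**smoothed** if its tables are independent and the law of each $\theta_v$ is at most $\rho$ times the law of $f_v^w$. Here $f_v$ is some fixed or random $\gamma$-positive table, and $w$ is uniform on $[-1,1]^{\mathrm{Pa}(v)}$ and independent of $f_v$.*

The tables of a smoothed network are almost surely $\gamma_0$-positive, where $\gamma_0:=\gamma e^{-d}$. The definition covers adversarial positive tables tilted by uniform weights in $[-r,r]$, for $r\le1$ and $\rho=r^{-d}$. It also covers tables drawn from a bounded density with entries bounded away from zero, and logistic tables whose coefficients have bounded range and bounded density. For these two cases, take the log-odds or the coefficients of $f_v$ uniform on a larger box.

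Throughout, $C$ and $c$ are positive constants that depend only on $d,q,\gamma,\rho$ and may change from line to line.

## 3 Screens: A New Collection of Separating Sets

A true parent set of $b$ makes $b$ independent of its non-descendants. It need not make $b$ independent of anything else, and the descendants of $b$ are unknown. The following property does not refer to any ordering.

**Definition 2** *Let $S\subseteq V\setminus\{b\}$ with $|S|\le d$. A $\sigma$-**leak** of $S$ is a set $U\subseteq V\setminus(S\cup\{b\})$ with $|U|\le d$ and $I(b;U\mid S)>\sigma$. We call $S$ a $(\tau,\sigma,m)$-**screen** for $b$ if*

*(i) $I(b;u\mid S\setminus\{u\})\ge\tau$ for every $u\in S$, and*

*(ii) $S$ does not have $m$ pairwise disjoint $\sigma$-leaks.*

The first key fact is that the number of screens does not grow with $n$. Let $K:=8\gamma_0^{-3d-1}$.

**Lemma 1** *If all tables are $\gamma_0$-positive and $\tau>K\sigma$, then each node has at most $(d+1)!\,(2m)^d$ $(\tau,\sigma,m)$-screens.*

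*Proof.* Otherwise some node $b$ has more than $k!(2m-1)^k$ screens of one size $k\le d$. The sunflower lemma (Erdős & Rado, 1960) says that such a family contains $2m$ sets $S_0\cup U_1,\dots,S_0\cup U_{2m}$, where $S_0,U_1,\dots,U_{2m}$ are pairwise disjoint and the $U_i$ are nonempty.

By (ii), for each $i$ at most $m-1$ of the other $U_j$ are leaks of $S_0\cup U_i$. Since $2m(m-1)<\binom{2m}2$, two of the sets, say $U$ and $U'$, satisfy both

$$I(b;U'\mid S_0\cup U)\le\sigma\quad\text{and}\quad I(b;U\mid S_0\cup U')\le\sigma.$$

Let $s,u,u'$ be assignments to $S_0,U,U'$, and let $\mu$ with subscripts denote the corresponding conditional law of $X_b$. By (1), $P(s,u,u')\ge\gamma_0^{2d}$. Pinsker's inequality then puts both $\mu_{su}$ and $\mu_{su'}$ within $\xi=(2\sigma\gamma_0^{-2d})^{1/2}$ of $\mu_{suu'}$ in $\ell_1$. Thus $\|\mu_{su}-\mu_{su'}\|_1\le2\xi$ for all $u,u'$, and averaging over $u'$ gives $\|\mu_{su}-\mu_s\|_1\le2\xi$.

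The entries of $\mu_s$ are at least $\gamma_0^{d+1}$. Bounding KL by $\chi^2$, we get $I(b;U\mid S_0)\le4\xi^2\gamma_0^{-d-1}=K\sigma<\tau$. But (i) and the chain rule give $I(b;U\mid S_0)\ge\tau$. ∎

For a *scale* $\tau\in(0,1)$, set $\sigma_\tau:=\tau/(20K)$ and $m_\tau:=\lceil\tau^{-3d}\rceil$. A *tight $\tau$-screen* is a $(\tau,\sigma_\tau,m_\tau)$-screen. A *loose $\tau$-screen* is a $(\tau/2,3\sigma_\tau,dm_\tau)$-screen. Tight screens are loose. Let

$$R:=24(d^2+1)q^d,$$

and fix $t_*\in(0,1)$ such that $d\tau^R\le\sigma_\tau/2$ for all $\tau\le t_*$.

The second key fact is that every DAG which fits $P$ well is built mostly from screens.

**Lemma 2** *Let $t\le t_*$, and let $G'\in\mathcal G^d$ satisfy $D(G')\le t^{3R^d}n$. For all but $Ct^2n$ nodes $b$, there are a scale $\tau\in\{t,t^R,\dots,t^{R^d}\}$ and a tight $\tau$-screen $S\subseteq\mathrm{Pa}'(b)$ for $b$ with $I(b;\mathrm{Pa}'(b)\mid S)\le d\tau^R$.*

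*Proof.* Start with $S=\mathrm{Pa}'(b)$ and $\tau=t^{R^d}$. While some $u\in S$ has $I(b;u\mid S\setminus\{u\})<\tau$, remove $u$ and replace $\tau$ by $\tau^{1/R}$. There are at most $d$ removals, so the final $\tau$ is at most $t$, and the final $S$ satisfies (i). Each removal lost less than $\tau^R$, for the final $\tau$. By the chain rule, $I(b;\mathrm{Pa}'(b)\mid S)\le d\tau^R\le\sigma_\tau/2$.

Fix $\tau$, and let $\mathcal B$ be the set of nodes which end at scale $\tau$ and violate (ii). Each $b\in\mathcal B$ has $m_\tau$ disjoint leaks $U$, and each of these satisfies

$$I(b;U\mid\mathrm{Pa}'(b))\ge I(b;U\mid S)-I(b;\mathrm{Pa}'(b)\mid S)>\sigma_\tau/2.$$

Let $Z$ contain each node independently with probability $\tau^3$. The leaks lie inside $Z$ independently, each with probability at least $1/m_\tau$, so one of them does with probability at least $1/2$. Hence $\mathbb E_Z\,I(b;Z\mid\mathrm{Pa}'(b))\ge\sigma_\tau/4$. Taking expectations in (2),

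$$|\mathcal B|\,\sigma_\tau/4\le D(G')+\tau^3n\log q\le C\tau^3n.$$

So $|\mathcal B|\le C\tau^2n$. Summing over the $d+1$ scales proves the lemma. ∎

**Related work.** Conditioning on a small random set is the pinning, or correlation rounding, technique of Montanari (2008) and Raghavendra & Tan (2012). The end of the proof of Lemma 1 is a quantitative form of the intersection property, which makes Markov boundaries of positive distributions unique (Pearl, 1988). Meek (1995) proved that random tables are almost surely faithful, without a rate.

Under strong faithfulness, high-dimensional consistency is known for PC (Kalisch & Bühlmann, 2007) and, with a further condition on the search path, for greedy equivalence search (Nandy *et al.*, 2018). Gao *et al.* (2025) give optimal rates for polyforests under a margin. Sondhi & Shojaie (2019) weaken the margin condition for certain random graphs.

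For global maximizers of Gaussian scores, van de Geer & Bühlmann (2013) and Xu *et al.* (2024) use a minimum-signal condition over orderings of the variables, and Aragam *et al.* (2019) recover a minimum-trace DAG under signal conditions. Raskutti & Uhler (2018) and Ng *et al.* (2021) show that, with unlimited data, exact search needs weaker assumptions than PC. We know of no earlier guarantee with $N\ll n$ for arbitrary DAGs of bounded in-degree that dispenses with a margin.

**Importance of using screens.** For one fixed conditioning set, random parameters nearly cancel a given edge with a small probability. With $O(\log n)$ samples that probability is still a positive constant, so a union bound over $n^d$ sets is useless. Lemmas 1 and 2 reduce the number of relevant sets to a constant. They need no bound on the out-degree and no decay of correlations.

## 4 Logarithmic Sample Complexity of Score Maximization

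### 4.1 Statement of Main Results

Call $G'\in\mathcal G^d$ *competitive* if $\mathrm{Score}(G')\ge\mathrm{Score}(G)$. Every maximizer of the score is competitive. Let $\mathrm{err}$ be the largest value of $\mathrm{dist}(G')$ over competitive $G'$. Let $\alpha:=1/(12R^{2d+2})$, and let $C_0$ be a sufficiently large constant.

**Theorem 1** *Let $(G,P)$ be a $(\gamma,\rho)$-smoothed network, where $G\in\mathcal G^d$ is arbitrary. For either score of level $\eta$, with $C_0L/N\le\eta\le1/4$,*

$$\mathbb E[\mathrm{err}]\le C\eta^\alpha n.$$

*The expectation is over the tables and the data.*

Thus $\mathrm{poly}(1/\delta)\log n$ samples give at most $\delta n$ errors in expectation. With $\eta=C_0L/N$, the number of errors per node tends to zero whenever $N/\log n\to\infty$.

The next result concerns a fixed distribution.

**Theorem 2** *Let $P$ factorize over $G\in\mathcal G^d$. For SparsityBoost, assume also that the tables are $\gamma$-positive. Let $\epsilon\in(0,1]$, $N\ge CL/\epsilon^4$ and $C_0L/N\le\eta\le c\epsilon^2$. Then, with probability at least $1-1/(nN)$,*

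$$\mathrm{err}\le C\,\big\|\{\varphi:\epsilon(\varphi)<\epsilon\}\big\|.$$

*In particular, if all features have strength at least $\epsilon$, every maximizer is Markov equivalent to $G$.*

The rate of Theorem 1 can also be reached efficiently.

**Theorem 3** *There is an algorithm which, given $d,q,\gamma$ and $\omega_N$, runs in time $n^{2d+1}\mathrm{poly}(N,\log n)$ and returns a marked skeleton $\Gamma$. On every $(\gamma,\rho)$-smoothed network with $G\in\mathcal G^d$, it satisfies $\mathbb E[\mathrm{dist}(\Gamma)]\le C(L/N)^\alpha n$.*

For the lower bound, a *valid test* of $a\perp b\mid S$ is a function of the observations of $X_a,X_b,X_S$ which accepts with probability at least $1/2$ whenever the independence holds. It may depend on $n$ and $N$. An output skeleton is *pruned* if, whenever $b$ and $y$ are both neighbours of $a$ in it, the test rejects $a\perp b\mid\{y\}$. The outputs of SGS and PC in any order (Spirtes *et al.*, 2001), PC-stable (Colombo & Maathuis, 2014) and MMHC (Tsamardinos *et al.*, 2006) are all pruned.

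**Theorem 4** *(a) Let $G$ have two roots, which are fair coins, and $n-2\ge2$ binary children of both roots. Let the four probabilities in each child's table be independent and uniform on $[0.1,0.9]$. If $N\le n$, then any method whose output is pruned for some valid test misses at least $cn$ edges in expectation.*

*(b) For large even $n$ and $N\le c\log n$, every estimator has $\mathbb E[\mathrm{dist}]\ge n/8$ on some smoothed network with $G\in\mathcal G^1$.*

The network in (a) is smoothed, so Theorems 1 and 3 apply to it. Together with (b), this places the sample complexity of score maximization at $\Theta(\log n)$, against $\Omega(n)$ for the pruning methods.

Among earlier results for discrete scores, Höffgen (1993) and Friedman & Yakhini (1996) guarantee closeness of distributions only, and Zuk *et al.* (2006) compare the truth with one competitor at a time. Brenner & Sontag (2013) control all of $\mathcal G^d$, for binary variables, with a sample size quadratic in $n$. Theorem 2 makes this logarithmic and also recovers the v-structures. In exchange, it uses the strength of triples as well as edges, and a higher power of $1/\epsilon$. Theorem 1 removes $\epsilon$ altogether.

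### 4.2 Overview of Proofs

The core of the argument is a statement about $P$ alone: a DAG that nearly fits a smoothed network must nearly contain its structure.

**Proposition 1** *For a smoothed network and every $\kappa>0$,*

$$\mathbb E\,\max\{M(G')+T(G'):G'\in\mathcal G^d,\ D(G')\le\kappa n\}\le C\kappa^{3\alpha}n.$$

The maximum is inside the expectation, so $G'$ may be chosen after the tables are drawn. Section 4.3 shows that a feature is unlikely to be cancelled by any screen. The obstacle is that the screens depend on the very parameters whose randomness we use. Section 4.4 charges the errors of $G'$ to such cancellations. There the obstacle is that one exceptional node of Lemma 2 may be a hub with many edges. Section 4.5 shows that a competitive DAG has small divergence, and that its false edges are controlled by its other errors.

### 4.3 Accidental Independences Are Rare

Fix a feature $\varphi$ with ends $a,b$ and with $k\in\{1,2\}$ edges. Let $P_0$ be a network on $G$ with $\gamma_0$-positive tables. Let $P_w$ be obtained from it by tilting with weights $w\in\mathbb R^k$ on the edges of $\varphi$.

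**Lemma 3** *If $S$ is open for $\varphi$ and $x>0$, the set of $w\in[-1,1]^k$ with $I_{P_w}(a;b\mid S)\le x$ has measure at most $Cx^{1/(8q^d)}$.*

*Proof.* Define the $2\times2$ table

$$J_{ij}(w)=P_w\big(\mathbf 1[X_a=1]=i,\ \mathbf 1[X_b=1]=j,\ X_S=(1,\dots,1)\big),$$

and let $\Delta(w)=J_{00}J_{11}-J_{01}J_{10}$. By Pinsker's inequality, two bits with covariance $\chi$ have mutual information at least $8\chi^2$. With data processing, this gives $I_{P_w}(a;b\mid S)\ge8\Delta(w)^2$.

We first find a bounded point at which $|\Delta|$ is large. Let $p=\gamma_0^{d+3}$. Choose a constant $B\ge1$ with $\xi:=e^{-B}/\gamma_0\le p^2/4$. A row with nonnegative tilt gives the value $1$ probability at least $\gamma_0$, and a row with nonpositive tilt does the same for the value $0$. The value $1$ has probability at least $1-\xi$ under tilt $B$, and at most $\xi$ under tilt $-B$. The lower bounds below follow from (1). Up to exchanging $a$ and $b$ there are four cases.

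- *Edge $a\to b$.* Take $w=B$. Then $J_{00},J_{11}\ge p$ and $J_{10}\le\xi$.
- *Chain $a\to v\to b$, with $v\notin S$.* Take $w=(B,B)$. The assignments in which $a,v,b$ are all $0$ or all $1$ give $J_{00},J_{11}\ge p$. Also $J_{10}\le2\xi$.
- *Collider $a\to v\leftarrow b$, with $v\in S$.* Take $(w_{av},w_{bv})=(-B,B)$. Then $J_{00},J_{11}\ge p$ and $J_{10}\le\xi$.
- *Fork $a\leftarrow v\to b$, with $v\notin S$.* The contribution $J^0$ of the event $X_v\ne1$ does not depend on $w$, and its entries are at least $p$. For $(w_{va},w_{vb})=(B,B)$, the event $X_v=1$ adds at least $p$ to entry $(1,1)$ and at most $2\xi$ in total to the others. So $\Delta\ge\det J^0+p^2-2\xi$. For $(B,-B)$ it adds at least $p$ to entry $(1,0)$ instead, so $\Delta\le\det J^0-p^2+2\xi$.

In every case $|\Delta(w)|\ge p^2/2$ for some $w\in[-B,B]^k$.

Put $y_i=e^{w_i}$, and let $\Pi$ be the product of the normalizing constants of all rows of the tilted tables. On $[-B,B]^k$ we have $c\le\Pi\le C$. Moreover $\Pi^2\Delta$ is a polynomial of degree at most $\ell=2q^d$ in each $y_i$. By the previous paragraph, one of its coefficients has absolute value at least $c$.

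Suppose a univariate polynomial of degree at most $\ell$ is bounded by $z$ on a subset of $[1/e,e]$ of measure $\mu$. That subset contains $\ell+1$ points with gaps at least $\mu/(\ell+1)$. Lagrange interpolation then bounds all coefficients by $Cz\mu^{-\ell}$. So if some coefficient has size at least $\lambda$, we have $\mu\le C(z/\lambda)^{1/\ell}$.

When $k=2$, view $\Pi^2\Delta$ as a polynomial in $y_2$. One of its coefficients exceeds $\sqrt z$ in size outside a set of $y_1$ of measure $Cz^{1/(2\ell)}$. For every other $y_1$ we apply the univariate bound again. Thus, for either $k$, the set $\{w\in[-1,1]^k:|\Delta(w)|\le z\}$ has measure at most $Cz^{1/(2\ell)}$. Take $z=\sqrt x$. ∎

Call $\varphi$ *$\tau$-accidental* if some loose $\tau$-screen $S$ for $a$ or for $b$ is open for $\varphi$ and has $I(a;b\mid S)\le(d+3)\tau^R$.

**Lemma 4** *In a smoothed network, each feature is $\tau$-accidental with probability at most $C\tau$.*

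*Proof.* The edges of $\varphi$ enter at most two nodes. Condition on all other tables. At the cost of a factor $\rho^2$, we may assume that the remaining tables have the form $f_v^w$ of Definition 1. Condition also on the $f_v$ and on the weights of edges outside $\varphi$. We are left with $P_w$, where $w$ is uniform on $[-1,1]^k$, and all these networks are $\gamma_0$-positive.

For every configuration $x$ we have $|\partial\log P_w(x)/\partial w_i|\le1$, and the same bound follows for all marginals. Hence $|\partial H(U)/\partial w_i|\le H(U)\le|U|\log q$. There is therefore a net of at most $C\tau^{-2}$ points with the following property: moving $w$ to its nearest net point changes each conditional mutual information on at most $2d+1$ variables by at most $\sigma_\tau$.

Under this move a loose $\tau$-screen becomes a $(\tau/4,4\sigma_\tau,dm_\tau)$-screen. Since $\tau/4>4K\sigma_\tau$, Lemma 1 applies at every net point. So all loose $\tau$-screens for $a$ or $b$, for all $w$, lie in one family of at most $C\tau^{-2-3d^2}$ sets, and this family does not depend on $w$. By Lemma 3 and a union bound, the probability is at most

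$$C\tau^{-2-3d^2}\,\tau^{R/(8q^d)}=C\tau.\qquad∎$$

Given $\delta\le t_*$, define

$$t_i:=\delta^{R^i},\qquad\kappa:=t_{2d+2}^2,\qquad\text{so that }\delta=\kappa^{6\alpha}.\tag{3}$$

From now on the scales are $t_0,\dots,t_{2d+1}$. Let $\mathcal A_\delta$ be the set of features that are accidental at one of these scales. It depends only on the tables. By Lemma 4, a node $v$ is the centre of a triple in $\mathcal A_\delta$ with probability at most $\min\{1,C\delta\deg(v)^2\}\le C\sqrt\delta\deg(v)$. The degrees sum to at most $2dn$, so

$$\mathbb E\|\mathcal A_\delta\|\le C\sqrt\delta\,n.\tag{4}$$

### 4.4 From Divergence to Structure

Let $G'\in\mathcal G^d$ and $Z,W\subseteq V$. Suppose we are given sets $S_b\subseteq\mathrm{Pa}'(b)$ for $b\notin Z$, and $S'_a\subseteq\mathrm{Pa}'(a)$ for $a\notin W$. Consider a feature with ends $a,b$, labelled so that $a\in\mathrm{pred}(b)$. Say that it is *hit* if

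- $b\notin Z$ and $S_b$ is open for it, or
- $b\in Z$, $a\notin W$ and $S'_a$ is open for it.

**Lemma 5** *If $\Phi$ is the set of hit features, then $M(G')+T(G')\le C(|Z|+|W|+\|\Phi\|)$.*

*Proof.* Let $Y=Z\cup W$. A missing edge is hit unless both ends are in $Y$, and $G$ has at most $d|Y|$ edges inside $Y$.

For wrong triples $a-v-b$, with $a\in\mathrm{pred}(b)$, it suffices to count centres. Suppose first that the triple is a collider in $G'$ only. Then $v$ belongs to neither $\mathrm{Pa}'(a)$ nor $\mathrm{Pa}'(b)$, so the triple is hit unless $a,b\in Y$. In that event $v$ is a parent in $G$ of a node of $Y$, and there are at most $d|Y|$ such nodes.

Suppose next that it is a collider in $G$ only. Then $v$ precedes $a$ or $b$ in $G'$, and so $v\in\mathrm{Pa}'(b)$. If $b\in Z$, then $v$ is one of at most $d|Z|$ nodes. If $b\notin Z$ and $v\in S_b$, the triple is hit. If $b\notin Z$ and $v\notin S_b$, then $v$ is an end of the hit edge $\{v,b\}$. ∎

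To handle hubs we apply Lemma 2 twice. The exceptional set of the finer application is so small that the coarser one can afford to condition on all of it.

**Lemma 6** *With the notation (3), suppose $D(G')\le\kappa n$. There are $Z,W\subseteq V$ with $|Z|+|W|\le C\delta^2n$ such that:*

*(a) each $b\notin Z$ has, at some scale $\tau$, a tight screen $S_b\subseteq\mathrm{Pa}'(b)$ with $I(b;\mathrm{pred}(b)\mid S_b)\le(d+1)\tau^R$;*

*(b) each $a\notin W$ has, at some scale $\tau$, a tight screen $S'_a\subseteq\mathrm{Pa}'(a)$ with $I(a;Z\mid S'_a)\le(d+1)\tau^R$.*

*Proof.* Apply Lemma 2 with $t=t_{d+1}$ to obtain the sets $S_b$. Their scales satisfy $\tau^R\ge t_{2d+2}$. Let $Z$ consist of the exceptional nodes, together with those for which $I(b;\mathrm{pred}(b)\mid\mathrm{Pa}'(b))>t_{2d+2}$. By (2),

$$|Z|\le Ct_{d+1}^2n+t_{2d+2}n\le Ct_{d+1}^2n.$$

Apply Lemma 2 with $t=t_0$ to obtain the sets $S'_a$. Their scales satisfy $\tau^R\ge t_{d+1}$. Let $W$ consist of the exceptional nodes, together with those for which $I(a;Z\mid\mathrm{Pa}'(a))>t_{d+1}$. By (2),

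$$|W|\le C\delta^2n+(\kappa n+|Z|\log q)/t_{d+1}\le C\delta^2n.$$

Both (a) and (b) now follow from $I(b;U\mid S)\le I(b;\mathrm{Pa}'(b)\mid S)+I(b;U\mid\mathrm{Pa}'(b))$, which holds for all $U$ and all $S\subseteq\mathrm{Pa}'(b)$. ∎

*Proof of Proposition 1.* Let $\delta=\kappa^{6\alpha}$. If $\delta>t_*$, the bound is trivial. Otherwise, for any $G'$ with $D(G')\le\kappa n$, use the sets of Lemma 6 in Lemma 5. Every hit feature then lies in $\mathcal A_\delta$. Hence $M(G')+T(G')\le C(\delta^2n+\|\mathcal A_\delta\|)$, simultaneously for all such $G'$. Now apply (4). ∎

### 4.5 From Scores to Divergence

We use the characteristic imsets of Hemmecke *et al.* (2012). Let $\mathcal C(G')$ be the family of sets $\{v\}\cup U$ with $U\subseteq\mathrm{Pa}'(v)$. For a set function $h$, let $\check h(A)=\sum_{U\subseteq A}(-1)^{|A\setminus U|}h(U)$. Möbius inversion gives

$$\sum_v\big[h(\mathrm{Pa}'(v)\cup\{v\})-h(\mathrm{Pa}'(v))\big]=\sum_{A\in\mathcal C(G')}\check h(A).\tag{5}$$

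Taking $h(A)=q^{|A|}$ shows that $|G'|=\sum_{A\in\mathcal C(G')}(q-1)^{|A|}$. Below we omit the argument $G'$ of $M,F,T$.

**Lemma 7** *$|\mathcal C(G)\setminus\mathcal C(G')|\le C(M+T)$, and $F\le|\mathcal C(G')\setminus\mathcal C(G)|\le C(F+T)$.*

*Proof.* Let $A=\{v\}\cup U\notin\mathcal C(G')$, where $U\subseteq\mathrm{Pa}(v)$. Each $v$ accounts for at most $2^d$ such sets, so it suffices to count the nodes $v$. At most $2M$ nodes are ends of missing edges. Suppose $v$ is not one of them.

Let $b$ be the last element of $A$ in the order of $G'$. Then $b\ne v$, since otherwise $A\in\mathcal C(G')$. So $v\in\mathrm{Pa}'(b)$. Since $A\notin\mathcal C(G')$, some $a\in U\setminus\{b\}$ is not adjacent to $b$ in $G'$. If $a$ and $b$ are adjacent in $G$, then $v$ is a parent in $G'$ of an end of a missing edge, which leaves at most $2dM$ possibilities. Otherwise $v$ is the centre of the wrong triple $a-v-b$.

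The other upper bound is symmetric. The lower bound holds because each false edge belongs to $\mathcal C(G')\setminus\mathcal C(G)$. ∎

**Lemma 8** *Let $P$ factorize over $G$. With probability at least $1-1/(nN)$, the following hold for all $A$ with $|A|\le2d+1$ and all $G'\in\mathcal G^d$:*

*(a) $\mathrm{KL}(\hat P_A\|P_A)\le CL/N$ and $|\hat H(A)-H(A)|\le C\sqrt{L/N}$;*

*(b) $LL(\omega_N\mid G')-LL(\omega_N\mid G)\le-ND(G')+C\sqrt{NL}\,\mathrm{dist}(G')$;*

*(c) $LL(\omega_N\mid G')-LL(\omega_N\mid G)\le CL\,\mathrm{dist}(G')$.*

*Proof.* The method of types gives $\Pr[\mathrm{KL}(\hat P_A\|P_A)>x]\le(N+1)^{q^{|A|}}e^{-Nx}$ (Cover & Thomas, 2006, Chapter 11). A union bound proves the first part of (a) with failure probability at most $1/(2nN)$. The second part follows because $x^2\log x^2$ is $2$-Lipschitz on $[0,1]$ and $\sum(\hat P_A^{1/2}-P_A^{1/2})^2\le\mathrm{KL}(\hat P_A\|P_A)$.

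Let $k$ be the size of the symmetric difference of $\mathcal C(G)$ and $\mathcal C(G')$. By Lemma 7, $k\le C\,\mathrm{dist}(G')$. Applying (5) to $h=\hat H-H$, for both graphs, gives (b).

For (c) we use a likelihood-ratio bound in the style of Barron & Cover (1991). Let $\Lambda(G')=\sum_{x\in\omega_N}\log(P_{G'}(x)/P(x))$. Since $\mathbb Ee^{\Lambda(G')}\le1$, we have $\Pr[\Lambda(G')\ge y]\le e^{-y}$. By (5), with $h(A)=\log P(x_A)$, the value of $\Lambda(G')$ depends on $G'$ only through $\mathcal C(G')$. It vanishes when $k=0$, and at most $n^{(d+1)k}$ families have a given $k\ge1$. So $\Lambda(G')\le(d+3)kL$ for all $G'$, except with probability $\sum_{k\ge1}(nN)^{-2k}\le1/(2nN)$.

Finally, $-N\hat H(A)=\sum_{x\in\omega_N}\log P(x_A)+N\,\mathrm{KL}(\hat P_A\|P_A)$. By (5) and (a), the difference of log-likelihoods is within $CkL$ of $\Lambda(G')$. ∎

**Lemma 9** *On the event of Lemma 8, under the hypotheses of Theorem 1 or 2, we have $\psi+\pi(e)\le4\eta N$ for every pair $e$, and $\psi+\pi(e)\ge\eta N/256$ for every $e\notin\mathrm{Skel}(G)$.*

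*Proof.* This is immediate for penalized likelihood. For SparsityBoost, let $\chi$ be the covariance of $p^\eta$. The Pinsker and chi-squared bounds give $8\chi^2\le\eta\le16\chi^2$.

The uniform type has mutual information zero, and its divergence from $p^\eta$ is $-\frac12\log(1-16\chi^2)\le2\eta$. Since $4$ divides $N$, we get $\beta(x)\ge(N+1)^{-4}e^{-2\eta N}$ for all $x\ge0$. Thus $\pi(e)\le3\eta N$.

A distribution $r$ on $\{0,1\}^2$ with mutual information at most $\eta/8$ has covariance at most $\chi/2$. Covariance is $1$-Lipschitz in $\ell_1$, so $\mathrm{KL}(r\|p^\eta)\ge\chi^2/8\ge\eta/128$. Hence

$$\beta(\eta/8)\le(N+1)^4e^{-\eta N/128}\le e^{-\eta N/256}.$$

Now let $a,b$ be nonadjacent in $G$, and let $S$ be the parent set of the later one. Since $a\perp b\mid S$, we have $\hat I(a;b\mid S)\le\mathrm{KL}(\hat P_A\|P_A)\le CL/N$ for $A=S\cup\{a,b\}$. For large $C_0$, every assignment $s$ has $\hat P(s)\ge\gamma_0^d/2$, and so $\hat I(a;b\mid X_S=s)\le\eta/8$. ∎

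*Proof of Theorems 1 and 2.* Work on the event of Lemma 8, and let $G'$ be competitive. By Lemmas 7 and 9, its total penalty exceeds that of $G$ by at least $\eta NF/256-C\eta N(M+T)$. Its gain in log-likelihood must be at least this large.

Compare this with Lemma 8(c). Since $\eta N\ge C_0L$, we obtain $F\le C(M+T)$. Comparing it with Lemma 8(b) bounds the divergence. Altogether,

$$\mathrm{dist}(G')\le C(M+T),\qquad D(G')\le C\big(\eta+\sqrt{L/N}\big)\,\mathrm{dist}(G').\tag{6}$$

For Theorem 1, (6) gives $D(G')\le C\sqrt\eta\,n$. Proposition 1 with $\kappa=C\sqrt\eta$ bounds the contribution of this event to $\mathbb E[\mathrm{err}]$ by $C\eta^{3\alpha/2}n$. Its complement contributes at most $C/N\le C\eta$.

For Theorem 2, set

$$Z=\{b:I(b;\mathrm{pred}(b)\mid\mathrm{Pa}'(b))\ge\epsilon\},\qquad W=\{a:I(a;Z\mid\mathrm{Pa}'(a))\ge\epsilon\}.$$

By (2), $|Z|\le D(G')/\epsilon$ and $|W|\le CD(G')/\epsilon^2$. Apply Lemma 5 with $S_b=\mathrm{Pa}'(b)$ and $S'_a=\mathrm{Pa}'(a)$. Every hit feature has strength below $\epsilon$. With (6), this gives

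$$\mathrm{dist}(G')\le C\big\|\{\varphi:\epsilon(\varphi)<\epsilon\}\big\|+C\epsilon^{-2}\big(\eta+\sqrt{L/N}\big)\,\mathrm{dist}(G').$$

The hypotheses on $\eta$ and $N$ make the last term at most $\frac12\mathrm{dist}(G')$. ∎

## 5 Computation in Polynomial Time

Screens are defined by marginals on at most $2d+1$ variables, so they can be found directly. Set $\kappa=C_1L/N$. Here $C_1\ge1$ is large enough that, on the event of Lemma 8, every conditional mutual information on at most $2d+1$ variables is estimated to within $\sqrt\kappa$. Define $\delta$ and the scales by (3). If $\delta>t_*$, Theorem 3 is trivial and we return the empty graph. Otherwise we proceed as follows.

1. For each node $b$, scale $\tau$ and set $S\subseteq V\setminus\{b\}$ with $|S|\le d$, greedily build a maximal family of disjoint sets $U\subseteq V\setminus(S\cup\{b\})$ with $|U|\le d$ and $\hat I(b;U\mid S)>2\sigma_\tau$. *Admit* $S$ for $b$ at scale $\tau$ if this family has fewer than $m_\tau$ members and $\hat I(b;u\mid S\setminus\{u\})\ge3\tau/4$ for all $u\in S$.
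2. Start from the complete graph. Delete $\{a,b\}$ if some $S$ avoiding $a$ and $b$, admitted for one of them at a scale $\tau$, has $\hat I(a;b\mid S)\le(d+2)\tau^R$. Record one such set as $S_{ab}$.
3. In a copy of the graph, repeatedly strip off a node of current degree at most $3d$. Let $Q$ be the set of nodes that remain. Delete all edges inside $Q$ from the original.
4. Consider each unshielded triple $a-v-b$ whose centre has degree at most $\delta^{-1/6}$. Mark it as a collider unless $S_{ab}$ was recorded and contains $v$.

*Proof of Theorem 3.* Step 1 dominates the running time. Work on the event of Lemma 8. The estimation errors are at most $t_{2d+2}\le\tau^R\le\sigma_\tau$ for every scale $\tau$, so every tight screen is admitted. Conversely, every admitted set is a loose screen. Indeed, each of its $3\sigma_\tau$-leaks meets the greedy family, which covers fewer than $dm_\tau$ nodes.

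*Edges.* A true edge deleted in Step 2 lies in $\mathcal A_\delta$. Apply Lemma 6 to $G'=G$, and let $Y=Z\cup W$. Step 2 deletes every nonadjacent pair of $G$ that is not inside $Y$, using $S_b$ or $S'_a$. So each node of $Q\setminus Y$ has more than $3d$ true edges inside $Q$. There are at most $d|Q|$ such edges. Hence $3d(|Q|-|Y|)\le2d|Q|$, and $|Q|\le3|Y|$.

Step 3 therefore loses at most $3d|Y|$ true edges. Charge each surviving edge to the end that was stripped first. This shows that at most $3dn$ edges survive, of which at most $3d|Y|$ are false.

*Triples.* At most $6d\delta^{1/6}n$ centres exceed the degree bound in Step 4. They receive no marks, so each has at most $d^2$ wrong triples. Every other centre has at most $\delta^{-1/3}$ triples. Suppose one of these, $a-v-b$, is wrong. If $S_{ab}$ was recorded, it is open for the triple, which then lies in $\mathcal A_\delta$. If not, then $a,b\in Q$ and the triple is a non-collider in $G$, so $v$ is a parent of a node of $Q$.

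In total,

$$\mathrm{dist}(\Gamma)\le C\delta^{1/6}n+C\delta^{-1/3}\big(\delta^2n+\|\mathcal A_\delta\|\big).$$

By (4), the expectation of the right side is at most $C\delta^{1/6}n=C\kappa^\alpha n$. Outside the event we still have $\mathrm{dist}(\Gamma)\le C\delta^{-1/3}n$. This contributes at most $C\delta^{2/3}$, since $1/N\le\delta$. ∎

## 6 Lower Bounds

**Methods that prune.** We prove Theorem 4(a) by finding many disjoint pairs of children in which one child accidentally separates the other from a root.

Call the roots $u$ and $v$. Take two disjoint groups of $\lfloor(n-2)/2\rfloor$ children. Let $b$ be in the first group and $y$ in the second. Write $p_{ij}$ and $r_{ij}$ for the probabilities that $X_b=1$ and that $X_y=1$, given $X_u=i$ and $X_v=j$. The probability $\nu_{ik}$ that $X_v=1$, given $X_u=i$ and $X_y=k$, is

$$\nu_{i1}=\frac{r_{i1}}{r_{i0}+r_{i1}},\qquad\nu_{i0}=\frac{1-r_{i1}}{2-r_{i0}-r_{i1}}.$$

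Consequently

$$\mu_{ik}:=P(X_b=1\mid X_u=i,X_y=k)=(1-\nu_{ik})p_{i0}+\nu_{ik}p_{i1}.$$

Call a table $p$ *regular* if $p_{i0}\le0.4$ and $p_{i1}\ge0.6$ for both $i$. If $r$ is regular, then $\nu_{i0}\le0.4$ and $\nu_{i1}\ge0.6$. For $t\le0.05$, call the pair $(b,y)$ *close* if both tables are regular and $|\mu_{1k}-\mu_{0k}|\le t$ for $k=0,1$. We need three estimates.

1. *Given $r$, the pair is close with probability at most $Ct^2$.* Fix $p_{0\cdot}$. For regular $r$, the map $p_{1\cdot}\mapsto\mu_{1\cdot}$ is linear with determinant $\nu_{11}-\nu_{10}\ge0.2$.
2. *Given $p$, the pair is close with probability at most $Ct^2$.* Fix $r_{0\cdot}$. Closeness confines each $\nu_{1k}$ to an interval of length at most $10t$. Moreover $r_{1\cdot}$ is a Lipschitz function of $\nu_{1\cdot}$ on $[0,0.4]\times[0.6,1]$. Explicitly, $r_{11}=2s\nu_{11}$ and $r_{10}=2s(1-\nu_{11})$, where $s=(\frac12-\nu_{10})/(\nu_{11}-\nu_{10})$.
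3. *The pair is close with probability at least $ct^2$.* When $r_{0\cdot}=r_{1\cdot}=p_{0\cdot}=(\frac14,\frac34)$, the solution $p_{1\cdot}$ of $\mu_{1\cdot}=\mu_{0\cdot}$ is $(\frac14,\frac34)$. On a fixed neighbourhood of these values, the solution stays within $0.1$ of that point in each coordinate. Every $p_{1\cdot}$ within $t$ of the solution then gives a close pair.

Set $t^2=c_1/n$ for a small absolute constant $c_1\le1/96$. Given the tables of a close pair, the expected number of other close pairs that share a child with it is at most $Cnt^2\le1/2$. So the expected number of close pairs sharing no child with another is at least $cn^2t^2=\Omega(n)$.

Fix the tables, and consider such a pair. Let $P^\circ$ be the law of $(X_u,X_y,X_b)$ obtained by replacing $\mu_{1k}$ with $\mu_{0k}$. Under $P^\circ$ we have $u\perp b\mid\{y\}$. All $\mu_{ik}$ lie in $[0.1,0.9]$, so the true law of these three variables is within divergence $12t^2$ of $P^\circ$. By Pinsker's inequality, the laws of $N\le n$ samples differ by at most $\sqrt{6Nt^2}\le1/4$ in total variation.

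A valid test therefore accepts $u\perp b\mid\{y\}$ with probability at least $1/4$. When it does, a pruned skeleton omits one of the true edges $\{u,b\}$ and $\{u,y\}$. The pairs are disjoint, so $\Omega(n)$ edges are missed in expectation. ∎

A close pair also has $I(u;b\mid y)\le12t^2$. So, in expectation, a constant fraction of the edges of this network have strength $O(1/n)$. In particular, Theorem 1 does not follow from Theorem 2.

**Arbitrary estimators.** For Theorem 4(b), take $n/2$ roots and $n/2$ children. Give each child a smoothed table and one parent, chosen independently and uniformly among the roots. Guess the parent of a child to be its neighbour in the estimated skeleton, if that neighbour is unique. The number of wrong guesses is at most $2\,\mathrm{dist}$.

Let $\bar e$ be the average error probability of these guesses. The parents are independent, and the data have entropy at most $nN\log q$. Fano's inequality gives

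$$\tfrac n2\big[(1-\bar e)\log\tfrac n2-\log2\big]\le nN\log q.$$

For $N\le c\log n$ and large $n$, this forces $\bar e\ge1/2$. So $\mathbb E[\mathrm{dist}]\ge n/8$ on average over the choice of parents, and hence for some choice. ∎

## 7 Discussion

Our results give a reason why the SparsityBoost score tolerates a parameter $\eta$ far above the minimal edge strength. An accidental separating set earns a boost of at most $3\eta N$, which the likelihood can overrule. The same test used as a hard constraint loses a constant fraction of the edges. Theorem 3 shows that independence tests are sufficient, provided that the separating sets are screens.

The results have several limitations. The exponent $\alpha$ is very small and the constants are large, so the bounds describe scaling with $n$ and do not predict practical sample sizes. Penalized likelihood is covered for weights of at least $C_0\log(nN)$, which excludes the classical weight $\frac12\log N$. Our error measure counts edges and v-structures. A few such errors can still change many of the orientations that are inferred by propagation along long paths. Finally, we do not show that the score can be maximized in polynomial time. The algorithm of Section 5 is a different estimator, and its output need not extend to a DAG.

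One subject for future work is the correct exponent, and whether it must depend on $d$. Another is whether greedy search, or a linear programming relaxation restricted to screens, can efficiently find a DAG with the same guarantee. Lemmas 1 and 2 use only positivity and the chain rule, so they may also be useful when some variables are hidden.

## References

Aragam, B., Amini, A. A., & Zhou, Q. 2019. Globally optimal score-based learning of directed acyclic graphs in high-dimensions. *In: NeurIPS.*

Barron, A. R., & Cover, T. M. 1991. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, **37**(4).

Brenner, E., & Sontag, D. 2013. SparsityBoost: A new scoring function for learning Bayesian network structure. *In: UAI.*

Chen, J., & Chen, Z. 2008. Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, **95**(3).

Colombo, D., & Maathuis, M. H. 2014. Order-independent constraint-based causal structure learning. *Journal of Machine Learning Research*, **15**.

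Cover, T. M., & Thomas, J. A. 2006. *Elements of Information Theory.* 2nd edn. Wiley.

Erdős, P., & Rado, R. 1960. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, **35**.

Friedman, N., & Yakhini, Z. 1996. On the sample complexity of learning Bayesian networks. *In: UAI.*

Gao, M., Wang, Y., & Aragam, B. 2025. Optimal structure learning and conditional independence testing. arXiv:2507.05689.

Hemmecke, R., Lindner, S., & Studený, M. 2012. Characteristic imsets for learning Bayesian network structure. *International Journal of Approximate Reasoning*, **53**(9).

Höffgen, K. U. 1993. Learning and robust learning of product distributions. *In: COLT.*

Kalisch, M., & Bühlmann, P. 2007. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research*, **8**.

Meek, C. 1995. Strong completeness and faithfulness in Bayesian networks. *In: UAI.*

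Montanari, A. 2008. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, **19**(4).

Nandy, P., Hauser, A., & Maathuis, M. H. 2018. High-dimensional consistency in score-based and hybrid structure learning. *Annals of Statistics*, **46**(6A).

Ng, I., Zheng, Y., Zhang, J., & Zhang, K. 2021. Reliable causal discovery with improved exact search and weaker assumptions. *In: NeurIPS.*

Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann.

Raghavendra, P., & Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *In: SODA.*

Raskutti, G., & Uhler, C. 2018. Learning directed acyclic graph models based on sparsest permutations. *Stat*, **7**(1).

Sondhi, A., & Shojaie, A. 2019. The reduced PC-algorithm: Improved causal structure learning in large random networks. *Journal of Machine Learning Research*, **20**.

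Spielman, D. A., & Teng, S.-H. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, **51**(3).

Spirtes, P., Glymour, C., & Scheines, R. 2001. *Causation, Prediction, and Search.* 2nd edn. MIT Press.

Tsamardinos, I., Brown, L. E., & Aliferis, C. F. 2006. The max-min hill-climbing Bayesian network structure learning algorithm. *Machine Learning*, **65**(1).

Uhler, C., Raskutti, G., Bühlmann, P., & Yu, B. 2013. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, **41**(2).

van de Geer, S., & Bühlmann, P. 2013. ℓ₀-penalized maximum likelihood for sparse directed acyclic graphs. *Annals of Statistics*, **41**(2).

Verma, T., & Pearl, J. 1990. Equivalence and synthesis of causal models. *In: UAI.*

Xu, T., Taeb, A., Küçükyavuz, S., & Shojaie, A. 2024. Integer programming for learning directed acyclic graphs from non-identifiable Gaussian models. arXiv:2404.12592.

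Zuk, O., Margel, S., & Domany, E. 2006. On the number of samples needed to learn the correct structure of a Bayesian network. *In: UAI.*
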